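\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\niter}{N_{\mathsf{iter}}}
\newcommand{\Aswap}{\cA_{\mathrm{swap}}}
\newcommand{\Agen}{\cA_{\mathrm{gen}}}

\title{From Pool to Stream: One Element at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interactive pool algorithm selects $q$ out of $m$ independent elements, and receives a response after each selection. Sabato and Hess proved that every such algorithm can be emulated exactly on a stream with $q$ selections, and that the expected stream length needed in the worst case is exponential in $q$. We give short proofs of both halves of this theorem, with better bounds. The upper bound comes from storing one pool and replacing its elements one at a time. The lower bound, $\binom{m}{q}$, comes from the pool algorithm that minimizes the sum of its selections modulo one. For $q\le m/3$ the two bounds are within a factor of $2q+1$. On utility-based pool algorithms, the same emulator observes at most $(q+1)m$ elements in expectation.
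\end{abstract}

\section{Introduction}

An \emph{interactive algorithm} chooses which of the elements offered to it to query, and it may base each choice on the responses to the earlier ones. In active learning, for example, the elements are unlabeled examples and the responses are their labels. A \emph{pool} algorithm sees all of its $m$ elements before making any of its $q$ selections. A \emph{stream} algorithm sees the elements one by one, and loses each element that it does not select on arrival.

\citet{SabatoHe16} asked how long an i.i.d.\ stream must be for a stream algorithm to reproduce the output distribution of a given pool algorithm. Their main result has two halves. First, every pool algorithm can be emulated as a black box, for every source distribution, with $q$ selections and an expected stream length of at most
\begin{equation}\label{eq:oldupper}
m^2\Big(\frac{em}{q-1}\Big)^{q-1}
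\end{equation}
(their Theorems 4.1 and 4.2). Second, if $q$ is large enough and $m\ge 4q^2\log(4q)$, then there are a pool algorithm and a marginal on the elements with the following property. Any emulator that makes $q$ selections and is correct for all sources with this marginal has, on one of these sources, an expected stream length of at least
\begin{equation}\label{eq:oldlower}
C\Big(\frac{m}{q^2\log(4q)}\Big)^{\frac{q-1}{2}},
\end{equation}
where $C>0$ is a constant (their Theorem 4.3). The journal version \citep{SabatoHe18} also studies streams whose elements are known in advance, which we do not consider. Theorem numbers and comparisons below refer to the 2016 arXiv version.

In this work we prove both halves by simpler arguments. For the upper bound, we keep two ideas of Sabato and Hess: a candidate is tested by rerunning the black box, and the probability of a situation cancels against the time spent waiting in it. Their emulator discards the unselected part of the pool, and its analysis compares conditional densities given unordered histories. Ours keeps a whole pool, and the analysis shows that the distribution of this pool never changes. One elementary lemma gives both correctness and stream length. Neither permutation invariance nor a non-atomic source is needed, and \eqref{eq:oldupper} improves by a factor of $m$. The lemma itself is classical: it describes a Gibbs update \citep{GemanGe84} carried out by rejection sampling \citep{vonNeumann51}, and its waiting time identity is an i.i.d.\ case of the recurrence formula of \citet{Kac47}.

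For the lower bound, we follow Sabato and Hess in making the last selection hard to find. Their proof encodes a permutation in a special element, controls ranks by Hoeffding's inequality, uses a second response distribution to force the special element to come last, and ends with a lemma on Bernoulli waiting times. We use a sum modulo one, and all four steps disappear: a sum is symmetric, so it constrains whichever element comes last. What remains are two standard calculations, both given in full. One is the pairwise independence of random subset sums \citep[see, e.g.,][]{ImpagliazzoNa96}. The other is a union bound up to a stopping time, as used for rejection samplers by \citet[Theorem III.1]{GocFl24}.

Section~\ref{sec:def} fixes the model. Section~\ref{sec:gen} contains the complete proof of both bounds. Section~\ref{sec:utility} specializes the emulator to utility-based algorithms, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{ap:proofs} shows that our analysis also covers the original emulator of Sabato and Hess.

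\section{Definitions}\label{sec:def}

Write $[k]=\{1,\ldots,k\}$, and let $\one[E]$ be the indicator of an event $E$. Fix integers $1\le q\le m$. The \emph{source} is a distribution $\cD$ over pairs $(x,y)\in\cX\times\cY$, where $x$ is an element and $y$ is its response. A response stays hidden until its element is selected. All algorithms are measurable and may be randomized.

A pool algorithm $\cA_p$ is given the elements of a pool $S=((x_k,y_k))_{k\in[m]}\sim\cD^m$ and an independent random seed $R\sim\rho$. In each of $q$ rounds it selects a new position $k\in[m]$ and learns $y_k$. It outputs the $q$ selected pairs. We call $\omega=(S,R)$ a \emph{run}, and denote its distribution by $\mu=\cD^m\times\rho$.

A stream algorithm $\cA_s$ observes the elements of an infinite i.i.d.\ sequence of pairs from $\cD$, one per iteration, and may select only the current one. All stream algorithms in this paper make exactly $q$ selections and output the selected pairs. The number of elements that $\cA_s$ observes is denoted by $\niter(\cA_s)$. As in \citet{SabatoHe16}, outputs are unordered. Repeated pairs are counted with multiplicity.

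\begin{definition}
The algorithms $\cA_s$ and $\cA_p$ are \emph{$(q,\cD)$-equivalent} if their outputs under the source $\cD$ have the same distribution.
\end{definition}

For $J\subseteq[m]$ with $|J|<q$ and for $j\in[m]\setminus J$, let
\[
A_{J,j}=\{\text{runs in which $\cA_p$ first selects the positions in $J$, in any order, and then $j$}\}.
\]
For each $i\in[q]$, the $m\binom{m-1}{i-1}$ sets $A_{J,j}$ with $|J|=i-1$ partition the runs. The only responses needed to test whether a run lies in $A_{J,j}$ are those at $J$: execute $\cA_p$, and stop it as soon as it selects a position outside $J$.

\section{An equivalent algorithm that replaces one element at a time}\label{sec:gen}

The stream algorithm $\Aswap$, listed in Alg.~\ref{alg:swap}, stores the first $m$ elements and gives them to $\cA_p$. When $\cA_p$ asks for one of them, it is too late to select it. So $\Aswap$ waits for a substitute, that is, for a new element which $\cA_p$ asks for at the same point when it is put in place of the old one.

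\begin{algorithm}[ht]
\caption{Algorithm $\Aswap$}\label{alg:swap}
\begin{algorithmic}[1]
\REQUIRE Pool size $m$, budget $q\le m$, black-box pool algorithm $\cA_p$.
\STATE Observe $m$ elements, selecting none, and store them as $x_1,\ldots,x_m$.
\STATE Draw a seed $R$, and set $J\leftarrow\emptyset$.
\FOR{phase $i=1,\ldots,q$}
\STATE $j\leftarrow$ the position that $\cA_p$ selects in round $i$ of the stored run.\label{step:next}
\REPEAT
\STATE Overwrite $x_j$ with the next stream element, and redraw $R$.\label{step:swap}
\UNTIL{the stored run lies in $A_{J,j}$}
\STATE Select the current stream element, and store its response as $y_j$.
\STATE $J\leftarrow J\cup\{j\}$.
\ENDFOR
\STATE Output the pairs $(x_j,y_j)$ for $j\in J$.
\end{algorithmic}
\end{algorithm}

The \emph{stored run} consists of the stored elements, their responses (revealed or not), and the current seed. Let $\omega_i$ be the stored run after phase $i$, with $\omega_0$ the initial one. The stopping condition maintains the following invariant:
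\begin{quote}
After phase $i$, the set $J$ consists of the first $i$ positions that $\cA_p$ selects in $\omega_i$, and these positions hold the $i$ pairs selected from the stream.
\end{quote}
In particular, step~\ref{step:next} and the stopping condition use only revealed responses. Thus $\Aswap$ is a legal stream algorithm, and it needs no knowledge of $\cD$. Its analysis rests on the next lemma.

\begin{lemma}\label{lem:resample}
Let $U,V_0,V_1,\ldots$ be independent, with the $V_t$ identically distributed. For a measurable set $A$, define
\[
E=\{(U,V_0)\in A\},\qquad T=\min\{t\ge1 : (U,V_t)\in A\},\qquad p(u)=\P[(u,V_0)\in A].
\]
Then $\E[T\,\one[E]]=\P[p(U)>0]$, with the convention $\infty\cdot0=0$. Moreover, for every measurable set $B$,
\[
\P[E,\ (U,V_T)\in B]=\P[E,\ (U,V_0)\in B].
\]
\end{lemma}

\begin{proof}
By Fubini's theorem we may assume that $U$ is a constant $u$. If $p(u)=0$, all four quantities are zero. Otherwise, $T$ is geometric with mean $1/p(u)$, and $V_T$ is distributed as $V_0$ conditioned on $E$. Both identities follow, since $E$ has probability $p(u)$ and is independent of $(T,V_T)$.
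\end{proof}

\begin{theorem}\label{thm:upper}
For every pool algorithm $\cA_p$, every source $\cD$ and all $q\le m$, the algorithm $\Aswap$ makes exactly $q$ selections, is $(q,\cD)$-equivalent to $\cA_p$, and satisfies
\[
\E[\niter(\Aswap)]\le m+m\sum_{i=1}^{q}\binom{m-1}{i-1}.
\]
\end{theorem}

\begin{proof}
Let $T_i$ be the number of elements observed in phase $i$. We show by induction that $\E[T_i]\le m\binom{m-1}{i-1}$ and $\omega_i\sim\mu$, starting from $\omega_0\sim\mu$.

Attach an independent seed to each stream pair in advance, and let $V_1,V_2,\ldots$ be the pairs, with their seeds, that arrive from the start of phase $i$. The preceding part of the algorithm ends at an almost surely finite stopping time, so the $V_t$ are i.i.d.\ from $\cD\times\rho$ and independent of $\omega_{i-1}$.

Fix any $(J,j)$ with $|J|=i-1$ and $j\notin J$. Split $\omega_{i-1}$ as $(U_j,V_0)$, where $V_0$ is the pair at position $j$ together with the seed, and $U_j$ lists the other pairs. Since $\omega_{i-1}\sim\mu$, Lemma~\ref{lem:resample} applies with $U=U_j$ and $A=A_{J,j}$. Denote its function $p$ by $p_{J,j}$. On the event $E=\{\omega_{i-1}\in A_{J,j}\}$, the invariant shows that phase $i$ uses this very $(J,j)$, so that $T_i=T$ and $\omega_i=(U_j,V_T)$. These events partition the probability space. Summing the first identity of the lemma over $(J,j)$ therefore gives
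\begin{equation}\label{eq:phase}
\E[T_i]=\sum_{(J,j)}\P[p_{J,j}(U_j)>0]\le m\binom{m-1}{i-1},
\end{equation}
and summing the second gives $\P[\omega_i\in B]=\P[\omega_{i-1}\in B]$. This completes the induction.

By the invariant, $\Aswap$ outputs exactly what $\cA_p$ outputs in the run $\omega_q\sim\mu$, which proves the equivalence. Finally, $\niter(\Aswap)=m+T_1+\dots+T_q$.
\end{proof}

To compare with \eqref{eq:oldupper}, note that $1+\binom{m-1}{1}=\binom m1$. Hence for $q\ge2$ our bound is at most
\[
m\sum_{k=0}^{q-1}\binom mk\le m\Big(\frac{em}{q-1}\Big)^{q-1}.
\]
For $q=1$, where \eqref{eq:oldupper} is read as $m^2$, our bound is $2m$. This is at most $m^2$ except when $m=1$, in which case one simply selects the first element.

\subsection{A lower bound from sums modulo one}

We now show that an exponential stream length is necessary. A pool offers $\binom mq$ chances to find $q$ elements whose sum modulo one is tiny. A stream algorithm that has committed to $q-1$ elements gets only one chance for each further element that it observes.

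\begin{theorem}\label{thm:lower}
Let $1\le q\le m$ and $\cX=[0,1)$. There is a deterministic, permutation invariant pool algorithm $\cA_p$ such that for every source $\cD$ with a uniform marginal on $\cX$, every stream algorithm $\cA_s$ that makes $q$ selections and is $(q,\cD)$-equivalent to $\cA_p$ has
\[
\E[\niter(\cA_s)]\ge\binom mq .
\]
\end{theorem}

\begin{proof}
Take all sums of elements modulo one, with values in $[0,1)$. Let $\cA_p$ select, in increasing order, the $q$ elements of the pool whose sum is smallest, breaking ties lexicographically by their sorted values. By equivalence, the sum $W$ of the output elements has the same distribution under $\cA_p$ and under $\cA_s$. Let $K=\binom mq$ and $\epsilon\in(0,1)$.

In the pool, each set $I$ of $q$ positions has a uniformly distributed sum $W_I$. These sums are pairwise independent: given $I\ne I'$, pick $k\in I\setminus I'$ and condition on all elements except the $k$'th, which fixes $W_{I'}$ and leaves $W_I$ uniform. Since $W=\min_I W_I$, inclusion--exclusion gives
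\begin{equation}\label{eq:pool}
\P[W<\epsilon]\ge K\epsilon-\binom K2\epsilon^2 .
\end{equation}

In the stream, let $N=\niter(\cA_s)$, let $X_t$ be the $t$'th element, and let $s_t$ be the sum of the elements selected before iteration $t$. Both $s_t$ and the event $\{N\ge t\}$ are determined before $X_t$ is observed, so given them, $s_t+X_t$ is uniform. At the iteration $t$ of the last selection we have $W=s_t+X_t$. Therefore
\begin{equation}\label{eq:stream}
\P[W<\epsilon]\le\sum_{t\ge1}\P[N\ge t,\ s_t+X_t<\epsilon]=\epsilon\sum_{t\ge1}\P[N\ge t]=\epsilon\,\E[N].
\end{equation}
Combine \eqref{eq:pool} and \eqref{eq:stream}, divide by $\epsilon$, and let $\epsilon\to0$.
\end{proof}

Since
\[
\binom mq\ge\Big(\frac mq\Big)^{q}\ge\Big(\frac{m}{q^2\log(4q)}\Big)^{\frac{q-1}{2}},
\]
Theorem~\ref{thm:lower} gives \eqref{eq:oldlower} with $C=1$, for all $q\le m$. The pool algorithm ignores the responses, and the bound holds even for an emulator designed for a single known source.

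\section{Emulating utility-based pool algorithms}\label{sec:utility}

A pool algorithm is \emph{utility-based} if in each round it selects the remaining element $x$ that maximizes a score $\cU(x,L)$, where $L$ is the sequence of pairs selected so far. Ties, if any, go to the lowest position. For this class, \citet[Theorems 5.1 and 5.2]{SabatoHe16} build a separate emulator from the secretary problem. For large $m$ it makes about $eq$ selections in expectation, and their bound on its expected stream length is about $e^{1+q/(m-q)}qm$. They ask whether a length linear in $q$ is possible with exactly $q$ selections. The algorithm $\Aswap$ achieves this without modification.

\begin{theorem}\label{thm:utility}
If $\cA_p$ is utility-based, then $\E[\niter(\Aswap)]\le(q+1)m$ for every source $\cD$.
\end{theorem}

\begin{proof}
If position $j$ is not selected in the first $i-1$ rounds, then deleting it from the pool does not change these rounds. Thus $j$ and $U_j$ determine the only set $J$ of size $i-1$ for which $p_{J,j}(U_j)$ can be positive. For each $j$, the terms of the sum in \eqref{eq:phase} are therefore probabilities of disjoint events, and so $\E[T_i]\le m$.
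\end{proof}

\section{Conclusions}\label{sec:conclusion}

The bound of Theorem~\ref{thm:upper} equals $m+\sum_{i=1}^q i\binom mi$. For $q\le m/3$, each binomial coefficient in this sum is at least twice the preceding one. In this range, the worst-case expected stream length for exact emulation with $q$ selections thus lies between $\binom mq$ and $(2q+1)\binom mq$.

Allowing a small error does not help in the general case. If the two output distributions are within total variation distance $\delta\in(0,\frac12)$, then \eqref{eq:pool} and \eqref{eq:stream} give $\epsilon\,\E[N]\ge K\epsilon-(K\epsilon)^2/2-\delta$. The choice $\epsilon=\sqrt{2\delta}/K$ yields $\E[N]\ge(1-\sqrt{2\delta})\binom mq$.

We have not revisited the separate lower bounds of Sabato and Hess for utility-based algorithms and for binary classification. Our lower bound also relies on every selected element being part of the output, so it leaves open how quickly the stream length falls when extra selections are allowed.

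\appendix
\section{An additional proof: the original emulator}\label{ap:proofs}

Sabato and Hess state their upper bound for a particular emulator, $\Agen$. Nothing above depends on it, but its guarantees follow from the same argument. In phase $i$, $\Agen$ puts the pairs selected so far in positions $1,\ldots,i-1$. It then makes repeated attempts, each filling the other positions with new stream elements and drawing a new seed. Once the run lies in $A_{[i-1],m}$, it selects the last element. Here we adopt their assumptions that the marginal on $\cX$ has no atoms and that $\cA_p$ is permutation invariant, so that the distribution of the sequence of selected elements does not depend on the order of the pool.

\begin{theorem}[Sabato and Hess]
$\Agen$ is $(q,\cD)$-equivalent to $\cA_p$, and $\E[\niter(\Agen)]$ is at most \eqref{eq:oldupper}.
\end{theorem}

\begin{proof}
Change step~\ref{step:swap} of $\Aswap$ so that it overwrites all positions outside $J$, with position $j$ last. Repeat the proof of Theorem~\ref{thm:upper}, now letting $U$ list the pairs at $J$, letting $V_0$ be the rest of the run, and letting $V_t$ be its replacement in attempt $t$. This shows that the variant is equivalent to $\cA_p$, and that its phase $i$ takes at most $m\binom{m-1}{i-1}$ attempts in expectation.

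Given the same selected pairs and the same new elements, the variant and $\Agen$ test the same pool, up to a permutation that is fixed throughout the phase. By permutation invariance and induction on $i$, the selected pairs and the numbers of attempts have the same joint distribution in the two algorithms. Hence $\Agen$ is equivalent to $\cA_p$. It observes elements only during attempts, at most $m$ in each, so $\E[\niter(\Agen)]\le m^2\sum_{i=1}^q\binom{m-1}{i-1}$, which is at most \eqref{eq:oldupper}.
\end{proof}

\end{document}
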